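\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Uncertainty quantification for interacting account level models\\ from two realisations per account}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of an aggregate outcome, such as the total collections from a debt portfolio, when only a few realisations of each account's random input are available. The prediction interval of Baynes et al.\ for this setting rests on a central limit theorem for independent accounts. Accounts that interact must either be negligible, or be assumed normal in aggregate and simulated many times.

We show that two realisations per account suffice, whatever the interaction. The realisations are recombined at random, the outcome is stressed by a worst-case change to $O(\log(1/\alpha))$ accounts, and an explicit quantile is reported. For every function of any number of independent inputs, with arbitrary distributions, this limit is exceeded with probability at most $2\alpha$. For a large additive model it agrees asymptotically with the normal-theory limit of level $\alpha$. The additive model is asymptotically least favourable in a convex order, and neither the number of realisations nor the order of the stress can be reduced.

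The main tool is a form of Borell's Gaussian noise stability inequality for arbitrary sets in product spaces: enlarging one set by Hamming distance $K$ leaves an error that is exponentially small in $K$.
\end{abstract}

\section{Introduction}

Forecasts for portfolios of non-performing loans can be produced by simulating every account and aggregating the results. A portfolio may hold millions of accounts, each with its own distribution, so few realisations of any one account can be afforded. Baynes, Cotter, Russell, Ryan and Waite \cite{baynes} showed that this need not prevent uncertainty quantification. For independent accounts the sum of many crude sample variances is accurate, and the central limit theorem then gives a prediction interval from two realisations per account.

The difficulty is that accounts interact. In the model of \cite{baynes} they compete for limited operational capacity, which creates a block of dependent accounts. The coverage theorem in that paper requires either that this block has negligible variance, or that its total is asymptotically normal and its number of realisations tends to infinity. Normality is left as an assumption, and estimation of the full distribution is set aside as too expensive. General distribution-free methods do not fill the gap. From $R$ simulated totals, conformal prediction \cite{vgs} gives a finite limit only at non-coverage levels of at least $1/(R+1)$, and its refinements gain a factor of about $e$ \cite{vovk}. With $R=2$ this excludes even a 90\% limit. Empirical Bernstein bounds exist for non-additive functions, but they assume weak interactions \cite{maurer}.

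This paper removes these restrictions, with three main developments. First, we give a prediction limit with a finite-sample guarantee for an arbitrary function of independent inputs, at any confidence level, from two realisations of each input (Theorem \ref{thm:main}). It is a quantile of the product of the empirical distributions, a measure used for estimating expectations in \cite{kuntz}. We also identify the least favourable model and obtain confidence limits for every quantile of the outcome. Second, we give a more conservative limit with explicit constants, which benefits from an unequal allocation of realisations. Third, we prove the inequality behind the first group of results (Theorem \ref{thm:gauss}). Borell's Gaussian bound \cite{borell} is known to extend approximately to discrete functions that have low influences \cite{moo,dmr,mossel10,dmn,emr} or are resilient \cite{mossel17}. We extend it to all sets, at the price of a bounded enlargement, with an error of the optimal exponential order.

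Our subject is the amount of information needed about each account. The realisations may be simulated or observed, and the theorems use nothing specific to debt recovery. The method does require repeated evaluation of the rule that aggregates the accounts, and we do not try to minimize that cost.

Section \ref{sec:model} describes the model and the recombination scheme. Section \ref{sec:uq} states the coverage results and their converses, and Section \ref{sec:unequal} treats unequal allocations. Section \ref{sec:gauss} states the Gaussian bound, and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Model overview}

Account $i$ has a random input $W_i$ with values in an arbitrary measurable space ($i=1,\ldots,N$). The inputs are independent and their distributions are unrestricted. The outcome to be predicted is
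$$X=f(W),\qquad W=(W_1,\ldots,W_N),$$
where $f$ is a known real measurable function. All interaction between accounts takes place inside $f$. We have $R_i$ independent realisations $W_i^{(1)},\ldots,W_i^{(R_i)}$ of each input, independent across accounts and independent of $W$. The $R_i$ are fixed in advance and satisfy $R_i\ge R$ for an integer $R\geq2$.

For an integer $K\ge0$, a \emph{$K$-account stress bound} is a measurable function $\bar f$, with values in $(-\infty,\infty]$, such that
\begin{equation}\label{eq:stress}
\bar f(w)\ge f(w')\quad\text{whenever $w$ and $w'$ differ in at most $K$ coordinates.}
\end{equation}
A simple choice is available under the following condition, which is assumed only where stated.
\begin{itemize}
\item[(B)] Changing one coordinate changes $f$ by at most $\delta$.
\end{itemize}
Under (B) we always take $\bar f=f+K\delta$. This adjustment does not grow with $N$.

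\subsection{Segment transitions}

In the representative model of \cite{baynes}, each account makes random monthly payments for 84 months, totalling at most $B=4200$ pounds. At the $m$th of $M$ transition dates, the $n_m$ qualifying accounts with the best credit scores move to a different collection strategy. All qualifying accounts move if there are fewer than $n_m$. An account moves at most once, and whether it qualifies depends only on its own history. Credit scores are fixed, and we break ties by a fixed rule.

Let $W_i$ be the random numbers driving the payments of account $i$. They determine the dates at which it would qualify if not yet moved, and its collections under each of the $M+1$ possible decisions.

\begin{lemma}\label{lem:model}
For every population size and all capacities $n_1,\ldots,n_M$, the total collections satisfy (B) with $\delta=(2M+1)B$.
\end{lemma}

The proof is in Appendix \ref{app:model}. Rules of this kind need not give normal totals. Suppose there is one date with capacity $n$, that $2n$ accounts each qualify with probability $1/2$, and that an account pays one unit exactly when it moves. The total is then $\min\{\operatorname{Bin}(2n,1/2),n\}$, which is not asymptotically normal.

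\subsection{Recombination of realisations}

A \emph{recombination} $W^*$ is formed by choosing one of the $R_i$ realisations of each account, uniformly and independently. Write $P^*$ for probability given the realisations, and define
\begin{equation}\label{eq:Q}
\pi(x)=P^*\{\bar f(W^*)\ge x\},\qquad
\hat Q(\beta)=\sup\{x:\pi(x)>\beta\},\quad 0\le\beta<1 .
\end{equation}
Thus $\hat Q(\beta)$ is the upper $\beta$-quantile of the stressed recombinations. Since $\pi$ is a left-continuous step function, $x>\hat Q(\beta)$ if and only if $\pi(x)\le\beta$. Lower limits are obtained by applying the construction to $-f$.

\section{Uncertainty quantification}\label{sec:uq}

Let $G$ be standard normal, with density $\phi$, distribution function $\Phi$ and quantiles $z_p=\Phi^{-1}(p)$. For $0<r<1$ let
$$\Gamma_r(x,y)=P(G_1\le z_x,\ G_2\le z_y),\qquad x,y\in[0,1],$$
where $(G_1,G_2)$ is standard bivariate normal with correlation $-r$. In this section $c$ and $C$ are positive constants depending only on $R$. In particular they do not depend on $N$, on $f$, or on the input distributions.

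\subsection{Prediction limits for the aggregate outcome}

Recombinations are less dispersed than the true outcome, and their centre is subject to sampling error. We compensate by moving the quantile outwards. Put
\begin{equation}\label{eq:psi}
\kappa=\sqrt{\frac{R+1}{R-1}},\qquad \psi(\alpha)=\Phi(\kappa z_\alpha).
\end{equation}
The proposed upper prediction limit of nominal level $\alpha$ is $\hat Q(\psi(\alpha))$. For $\alpha=0.025$, the value of $\psi(\alpha)$ is about $3.4\times10^{-4}$ when $R=2$ and about $0.021$ when $R=30$.

\begin{theorem}\label{thm:main}
Let $R_i\ge R\ge2$ for all $i$, and let $\bar f$ be a $K$-account stress bound.
\begin{itemize}
\item[(i)] If $0<\alpha\le1/4$ and $K\ge C\log(1/\alpha)$, then
$$P\{X>\hat Q(\psi(\alpha))\}\le2\alpha .$$
\item[(ii)] More generally, for $\alpha\in(0,1)$ and any $K$, we have $P\{X>\hat Q(\beta)\}\le\alpha$ whenever
$$2\alpha\beta<\Gamma_{1/R}(\alpha,\alpha)-Ce^{-cK}.$$
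\end{itemize}
\end{theorem}

The results of this section are proved in Appendix \ref{app:uq}. The next one shows that nothing is lost asymptotically when the accounts do not interact. Let $\hat\mu$ be the sum of the account-level sample means, and let $\hat\sigma_i^2$ be the unbiased sample variances.

\begin{proposition}\label{prop:add}
Let $X=\sum_iW_i$, where each $W_i$ lies in an interval of length $\delta$, and let $R_i=R$ and $\alpha\in(0,1)$ be fixed. Put $\sigma^2=\Var(X)$. Along any sequence of such models with $(K+1)\delta/\sigma\to0$,
\begin{equation}\label{eq:add}
\hat Q(\psi(\alpha))=\hat\mu+z_{1-\alpha}\Big\{\sum_i\hat\sigma_i^2(1+1/R)\Big\}^{1/2}+o_P(\sigma).
\end{equation}
Moreover $\pi(X)\to\Phi(\kappa G)$ in distribution, and $P\{X>\hat Q(\psi(\alpha))\}\to\alpha$.
\end{proposition}

The leading part of \eqref{eq:add} is the sample-variance limit of \cite{baynes}. That limit, once rewritten as a recombination quantile, therefore remains valid under arbitrary interaction, up to a factor of two in the level. The guarantee has the same form as that of the jackknife+ \cite{barber}, and the factor comes from the same kind of pairwise comparison. Halving $\alpha$ removes it. In the additive case this lengthens a two-sided 95\% interval by the factor $z_{0.9875}/z_{0.975}\approx1.14$.

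Under (B) the limit also adapts to the true scale of a non-additive outcome. Unconditionally $W^*$ has the law of $W$, and $P^*\{f(W^*)\ge\hat Q(\beta)-K\delta\}>\beta$. Hence, for $\beta>0$,
$$\E\big[\{\hat Q(\beta)-K\delta-\E X\}_+^2\big]\le\Var(X)/\beta .$$
Furthermore $X$ is independent of $\hat Q(\beta)$, so omitting the stress raises the non-coverage by at most $\sup_xP(x<X\le x+K\delta)$. The plain recombination quantile thus has asymptotic non-coverage at most $2\alpha$ whenever $\sup_xP(x<X\le x+\delta)\to0$. No limiting distribution is needed.

\subsection{The least favourable model}

For convex measures of miscalibration the factor of two disappears, and the worst case can be identified.

\begin{theorem}\label{thm:convex}
Let $R_i\ge R\ge2$ and $K\ge2$. Let $g$ be convex and non-increasing on $[0,1]$, with Lipschitz constant $L_g$. Then
$$\E g(\pi(X))\le\E g(\Phi(\kappa G))+CL_g\frac{\log K}{K}.$$
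\end{theorem}

By Proposition \ref{prop:add}, large additive models attain the first term in the limit, for every $K$. So the supremum of $\E g(\pi(X))$ over all models converges to $\E g(\Phi(\kappa G))$ as $K\to\infty$. The comparison is analogous to Meng's comparison of posterior predictive $p$-values with the uniform distribution \cite{meng}.

For example, suppose the reported limit is the largest of $m$ independent stressed recombinations. Its non-coverage is $\E\{1-\pi(X)\}^m$. The worst-case non-coverage over all models is therefore
$$\E\{\Phi(\kappa G)^m\}+O(m\log K/K).$$

\subsection{Confidence limits for quantiles}

The same recombinations give information about the whole distribution of $X$.

\begin{theorem}\label{thm:quant}
Let $R_i\ge R\ge2$ and $b,\gamma\in(0,1)$, and suppose that $P(X\ge x_b)\ge b$. If
$$\gamma\beta<\Gamma_{1/\sqrt R}(\gamma,b)-6e^{-cK},$$
then $\hat Q(\beta)\ge x_b$ with probability at least $1-\gamma$.
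\end{theorem}

A union bound over finitely many values of $b$, for $f$ and $-f$, gives a simultaneous band for the distribution function. The ratio $\Gamma_{1/\sqrt R}(\gamma,b)/\gamma$ is the mean of the lowest $\gamma$-fraction of
$$\Phi\Big(\frac{z_b+G/\sqrt R}{\sqrt{1-1/R}}\Big).$$
This is Vasicek's portfolio loss distribution \cite{vasicek}, with $1/R$ in the role of the asset correlation.

\subsection{Necessity of the conditions}

\begin{proposition}\label{prop:nec}
Consider additive models with $W_i\in\{0,1\}$.
\begin{itemize}
\item[(i)] Let $R_i=R$ and $\bar f=f+K$. For every $K$ there is a model with $P\{X>\hat Q(\beta)\}\ge\{e(R+1)\}^{-(K+1)}$ for all $\beta$.
\item[(ii)] Let $Q$ be any limit computed from one realisation per account, possibly randomized, with $P(X>Q)\le1/4$ in every such model. For all large $N$ there is a model with $\Var(X)=0$ in which $P(Q>X+\sqrt N/4)\ge1/12$.
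\end{itemize}
\end{proposition}

Part (i) shows that the order $\log(1/\alpha)$ in Theorem \ref{thm:main} is optimal. Part (ii) shows that no valid method adapts to the scale of the outcome from one realisation. With two realisations, our limit in the same zero-variance model is $X+K$.

\section{Unequal numbers of realisations}\label{sec:unequal}

The allocation in \cite{baynes} gives more realisations to accounts of high variance. Theorem \ref{thm:main} covers it once a minimum of two realisations is imposed, but the calibration uses only that minimum. The following alternative uses every $R_i$ and has no unspecified constants.

Assume (B), fix $\lambda>0$, and put $q_i=e^{20\lambda\delta}(R_i+1)/(R_i-1)$. Starting from $f_N=f$, eliminate the accounts one at a time by
\begin{equation}\label{eq:elim}
f_{i-1}(w_1,\ldots,w_{i-1})=\frac1{\lambda q_i}\log\Big[\frac1{R_i}\sum_{k=1}^{R_i}\exp\big\{\lambda q_if_i(w_1,\ldots,w_{i-1},W_i^{(k)})\big\}\Big].
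\end{equation}
The final value $f_0$ is a function of the realisations alone.

\begin{theorem}\label{thm:exp}
Suppose that (B) holds, $R_i\ge2$ for all $i$, and $\lambda\delta\le1/50$. Then $\E e^{\lambda(X-f_0)}\le1$. Consequently, for every $\alpha\in(0,1)$,
$$P\{X\ge f_0+\lambda^{-1}\log(1/\alpha)\}\le\alpha .$$
\end{theorem}

The proof, in Appendix \ref{app:exp}, adapts the tensorization argument for reverse hypercontractivity (see \cite{mos}). The recursion splits over blocks of accounts that contribute additively to $f$. In a fully additive model, inequality \eqref{eq:cum} below gives
$$f_0\le\hat\mu+\frac\lambda2e^{25\lambda\delta}\sum_i\hat\sigma_i^2(1+1/R_i).$$
The sum is the estimate of the prediction error variance in \cite{baynes}. For large populations and the best $\lambda$, the effect is to replace $z_{1-\alpha}$ by $\sqrt{2\log(1/\alpha)}$. One may choose $\lambda$ from an emulator or from independent pilot runs. A poor choice lengthens the interval but does not affect its validity.

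\section{A Gaussian bound for arbitrary sets}\label{sec:gauss}

Let $(U_i,V_i)$, $i=1,\ldots,N$, be independent pairs of random variables taking finitely many values. Suppose that each pair has maximal correlation at most $r$, that is,
\begin{equation}\label{eq:corr}
\Var[\E\{h(V_i)\mid U_i\}]\le r^2\Var\{h(V_i)\}\quad\text{for all $h$.}
\end{equation}
Write $U$ and $V$ for the two vectors. For a set $B$, let $B^K$ consist of the points that differ from some point of $B$ in at most $K$ coordinates.

\begin{theorem}\label{thm:gauss}
For each $r\in(0,1)$ there is $c>0$, depending only on $r$, such that under \eqref{eq:corr}, for all sets $A,B$ and all integers $K\ge0$,
\begin{equation}\label{eq:gauss}
P(U\in A,\ V\in B^K)\ge\Gamma_r\{P(U\in A),P(V\in B)\}-6e^{-cK}.
\end{equation}
\end{theorem}

Half-spaces in correlated random signs show, by the central limit theorem, that $\Gamma_r$ cannot be increased. The exponential order of the error is also optimal. Let $(U_i,V_i)$ be a uniform pair of distinct elements of $\{0,\ldots,R\}$, so that $r=1/R$, and take $N=K+1$ and $A=B=\{0\}$. The left side of \eqref{eq:gauss} is zero, while the Gaussian term is at least $e^{-C(K+1)}$ by \eqref{eq:gap} below. A bounded displacement with an exponentially small exception is reminiscent of the strong approximation of sums in \cite{kmt}.

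The proof is in Appendix \ref{app:gauss}. The use of $\Gamma_r$ as a functional is due to Mossel and Neeman \cite{mn}, and the induction over coordinates to De, Mossel and Neeman \cite{dmn}. Their induction incurs a third-order error at each step. The additional idea here is to pay for that error by enlarging $B$ slightly, and to control the total enlargement with a concave potential.

\section{Discussion}\label{sec:disc}

The success of two realisations per account in \cite{baynes} appears to depend on additivity and the central limit theorem. Our results show that independence of the underlying inputs is enough. By Lemma \ref{lem:model}, the dependent block in that paper needs no normality assumption, no restriction on its share of the variance, and no growing number of realisations.

There are several limitations. We have not computed the constants in Theorems \ref{thm:main}--\ref{thm:quant} and \ref{thm:gauss}, and the values given by the proofs will be conservative. The limits are informative only when a few accounts cannot dominate the outcome. A shared economic factor, for example, is a single input that the stress would set to its worst value, so it should be handled by conditioning on a scenario. Approximating $\hat Q(\beta)$ by simple sampling takes at least of order $1/\beta$ evaluations of $\bar f$. In the transition model each evaluation is one pass through stored account summaries, but in other models it may cost as much as a new simulation.

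Three questions remain open: the best constant in place of 2 in Theorem \ref{thm:main}(i), whether the error in Theorem \ref{thm:convex} is exponentially small, and whether the normal quantile can be recovered in Section \ref{sec:unequal}.

\appendix

\section{Proof of Lemma \ref{lem:model}}\label{app:model}

\begin{proof}
Scan the accounts in decreasing order of credit score. Give each the earliest date at which it qualifies and capacity remains, if there is one. This reproduces the transition rule, by induction on $m$: if the two procedures agree before date $m$, both assign date $m$ to the best $n_m$ qualifying accounts that were not moved earlier.

Compare the scan with account $i$ to the scan without it. If $i$ is not moved, all other decisions agree. Otherwise the second scan is left with one extra place, at some date $m$. A subsequent account is treated differently only if date $m$ is full in the first scan and the account takes it in the second. In the first scan that account takes a later date $m'$, or none. The extra place then moves to $m'$, or disappears. Since its date increases each time, at most $M$ decisions differ.

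Changing $W_i$ amounts to deleting account $i$ and inserting a new version. This alters the collections of $i$ and of at most $2M$ other accounts, each by at most $B$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Auxiliary notation is local to each appendix. Here $c$, $C$ and all implied constants depend only on $r$, and $\Gamma=\Gamma_r$.

Put $\bar r=\sqrt{1-r^2}$, $s=\Phi^{-1}(x)$ and $t=\Phi^{-1}(y)$. The density of $(G_1,G_2)$ is
$$D(s,t)=\phi(t)\,\phi\{(s+rt)/\bar r\}/\bar r,$$
and is symmetric in $s$ and $t$. Differentiation gives
\begin{equation}\label{eq:der}
\begin{gathered}
\Gamma_x=\Phi\Big(\frac{t+rs}{\bar r}\Big),\qquad
\Gamma_y=\Phi\Big(\frac{s+rt}{\bar r}\Big),\\
\Gamma_{xx}=\frac{rD}{\phi(s)^2},\qquad
\Gamma_{xy}=\frac{D}{\phi(s)\phi(t)},\qquad
\Gamma_{yy}=\frac{rD}{\phi(t)^2}.
\end{gathered}
\end{equation}
So $\Gamma$ is non-decreasing, 1-Lipschitz and convex in each argument. Since $\Gamma(0,y)=0$ and $\Gamma(1,y)=y$, the ratio $\Gamma(x,y)/x$ is non-decreasing in $x$, and $\Gamma(x,y)\le xy$. We also use the standard Mills ratio bounds
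\begin{equation}\label{eq:mills}
(1+|z|)/3\le\phi(z)/\Phi(-|z|)\le1+|z| .
\end{equation}
Define the potential
$$\Psi(x,y)=\{x(1-x)y(1-y)\}^{1/4}.$$
The first lemma shows that revealing one pair can lower $\Gamma$ on average only if it also lowers $\Psi$.

\begin{lemma}\label{lem:step}
There are $c_0,C_0>0$ with the following property. Let $(U_1,V_1)$ satisfy \eqref{eq:corr}. Let $x'=x'(U_1)$ and $y'=y'(V_1)$ take values in $[0,1]$ and have means $x,y\in(0,1)$. Put $w=1+|s|+|t|$, and suppose that $|y'-y|\le\Delta\le c_0\phi(t)/w$. Then $\chi=1-\E\Psi(x',y')/\Psi(x,y)$ is non-negative, and
$$\E\Gamma(x',y')\ge\Gamma(x,y)-C_0\,\Delta\,\Gamma_y(x,y)\,\chi .$$
\end{lemma}

\begin{proof}
Put $\ell=\Delta/\phi(t)$ and $m=4\ell/r$. Taking $c_0\le r/16$ ensures that $\ell\le m\le1/(4w)$. Write $D=D(s,t)$ and
$$F(u,v)=\Gamma\{x+\phi(s)u,\ y+\phi(t)v\}-\Gamma(x,y)-\Gamma_x(x,y)\phi(s)u-\Gamma_y(x,y)\phi(t)v .$$

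\emph{Local expansion.} Let $s(u)=\Phi^{-1}\{x+\phi(s)u\}$ and $t(v)=\Phi^{-1}\{y+\phi(t)v\}$. If $|z-s|\le1/(2w)$, then $1/2\le\phi(z)/\phi(s)\le2$. Hence for $|u|\le1/(4w)$ the value $s(u)$ is defined and lies within $1/(2w)$ of $s$, and its derivative $\phi(s)/\phi(s(u))$ lies in $[1/2,2]$. The same holds for $t(v)$.

By \eqref{eq:der}, each second derivative of $F$ equals $D(s(u),t(v))$, times two such derivative factors, times $r$ or $1$. Its logarithm therefore has gradient $O(w)$ on the square $|u|,|v|\le1/(4w)$. On this square the second derivatives are thus $O(D)$ and the third derivatives are $O(wD)$. Taylor's theorem gives, on the square,
\begin{equation}\label{eq:taylor}
F(u,v)\ge\frac D2(ru^2+2uv+rv^2)-CwD(|u|^3+|v|^3).
\end{equation}

\emph{Truncation.} By \eqref{eq:der}, $\partial F/\partial u$ has the sign of $t(v)-t+r\{s(u)-s\}$. Let $|v|\le\ell$, so that $|t(v)-t|\le2\ell$. For $u\ge m$ we have $s(u)-s\ge s(m)-s\ge m/2=2\ell/r$, and so $\partial F/\partial u\ge0$. Similarly $\partial F/\partial u\le0$ for $u\le-m$. Hence $F(u,v)\ge F(\bar u,v)$ for every admissible $u$, where $\bar u$ is the nearest point to $u$ in $[-m,m]$.

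Now let $u=(x'-x)/\phi(s)$ and $v=(y'-y)/\phi(t)$, which have mean zero. Put $a^2=\E\bar u^2$ and $b^2=\E v^2$, with $a,b\geq0$. By \eqref{eq:corr} and the Cauchy--Schwarz inequality, $\E(\bar uv)\ge-rab$. So \eqref{eq:taylor} gives
$$\E\Gamma(x',y')-\Gamma(x,y)=\E F(u,v)\ge D\Big\{\frac r2(a-b)^2-Cw\ell(a^2+b^2)\Big\}.$$
If $\max(a,b)\ge2\min(a,b)$, then $(a-b)^2\ge(a^2+b^2)/8$. As $w\ell\le c_0$, the right side is then non-negative, provided $c_0$ is small enough. Otherwise $a^2+b^2\le5\min(a,b)^2$. In both cases
\begin{equation}\label{eq:loss}
\E\Gamma(x',y')-\Gamma(x,y)\ge-Cw\ell D\min(a,b)^2 .
\end{equation}

\emph{Decrease of the potential.} Let $p_1=x'/x$ and $p_2=(1-x')/(1-x)$. Both have mean one, so
$$1-\E\sqrt{p_1p_2}=\tfrac12\E(\sqrt{p_1}-\sqrt{p_2})^2 .$$
The numbers $p_1,p_2$ lie on opposite sides of 1, and $|\sqrt p-1|\ge\min(1,|p-1|)/3$ for $p\ge0$. Also $\max_j|p_j-1|=\phi(s)|u|/\Phi(-|s|)$. By \eqref{eq:mills} and $(1+|s|)m\le1$,
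$$|\sqrt{p_1}-\sqrt{p_2}|\ge\tfrac19\min\{1,(1+|s|)|u|\}\ge\tfrac19(1+|s|)|\bar u| .$$
The same argument applies to $p_3=y'/y$ and $p_4=(1-y')/(1-y)$, with $t,v$ in place of $s,\bar u$. Since $(p_1p_2p_3p_4)^{1/4}\le(\sqrt{p_1p_2}+\sqrt{p_3p_4})/2$, we obtain
\begin{equation}\label{eq:chi}
\chi\ge c\{(1+|s|)^2a^2+(1+|t|)^2b^2\}\ge\frac c2w^2\min(a,b)^2 .
\end{equation}

Finally, \eqref{eq:mills} implies $\phi(z)\le(1+|z|)\Phi(z)$ for all $z$. Taking $z=(s+rt)/\bar r$ gives $D\le Cw\phi(t)\Gamma_y(x,y)$. Substituting this and \eqref{eq:chi} into \eqref{eq:loss} completes the proof.
\end{proof}

Next we construct a smooth threshold. Fix $0<\varepsilon\le1/6$ and set
$$L=-\Phi^{-1}(\varepsilon),\quad \lambda=\frac1{4C_0},\quad
\Lambda=(1+2L)\max\Big(\frac2{c_0},\frac1{4\lambda}\Big),\quad
T=\frac2\lambda\log\frac1\varepsilon .$$
Let $H$ be the distribution function of $\Lambda G+Z$, where $Z$ is independent of $G$ and has density $e^{-|z|}/2$.

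For any random variable $\xi$, the function $y(\theta)=\E H(\theta-\xi)$ has a derivative $\dot y$ satisfying
\begin{equation}\label{eq:smooth}
\dot y(\theta+h)\le e^{|h|}\dot y(\theta),\qquad
\dot y(\theta)\le\phi\{\Phi^{-1}(y(\theta))\}/\Lambda .
\end{equation}
The first inequality is inherited from the density of $Z$. For the second, take $Z$ independent of $\xi$ and put $\zeta=(\theta-\xi-Z)/\Lambda$. Then $y=\E\Phi(\zeta)$ and $\dot y=\E\phi(\zeta)/\Lambda$, and Jensen's inequality applies because $\phi\circ\Phi^{-1}$ is concave.

\begin{lemma}\label{lem:ind}
Assume \eqref{eq:corr}. Let $g$ take values in $[0,1]$, and let $d$ be a real function that changes by at most 1 when one coordinate changes. Put $x=\E g(U)$, $y(\theta)=\E H(\theta-d(V))$ and
$$J(\theta)=\Gamma\{x,y(\theta)\}-\varepsilon e^{\lambda\theta}\Psi\{x,y(\theta)\}.$$
Then
\begin{equation}\label{eq:ind}
\E\{g(U)H(T-d(V))\}\ge\max_{0\le\theta\le T}J(\theta)-\varepsilon .
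\end{equation}
\end{lemma}

\begin{proof}
We use induction on $N$. Let $\theta$ attain the maximum and write $y=y(\theta)$. The left side of \eqref{eq:ind} is at least $\E\{g(U)H(\theta-d(V))\}$. For $N=0$ this equals $xy\ge\Gamma(x,y)$, as required. For $N\geq1$ there are three cases.

First suppose that $\min(x,1-x,y,1-y)\le\varepsilon$. Then the left side is at least
$$(x+y-1)_+=\min(x,y)-\min(x,1-x,y,1-y)\ge\Gamma(x,y)-\varepsilon,$$
which suffices.

In the other two cases $|s|,|t|\le L$ and $\Psi(x,y)\ge\varepsilon$. If $\theta=T$, then $\varepsilon e^{\lambda\theta}\Psi(x,y)\ge1$. So $J(\theta)\le0$ and \eqref{eq:ind} holds.

It remains to treat $\theta<T$, where maximality gives $J'(\theta)\le0$. By \eqref{eq:smooth} and \eqref{eq:mills},
$$\frac{\mathrm d}{\mathrm d\theta}\log\Psi\{x,y(\theta)\}\le\frac{\dot y}{4y}\le\frac{1+L}{4\Lambda}\le\lambda .$$
Hence $J'(\theta)\le0$ implies
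\begin{equation}\label{eq:foc}
\Gamma_y(x,y)\,\dot y\le2\lambda\varepsilon e^{\lambda\theta}\Psi(x,y).
\end{equation}
Let $x'=\E\{g(U)\mid U_1\}$ and $y'=\E\{H(\theta-d(V))\mid V_1\}$. The condition on $d$ gives $y(\theta-1)\le y'\le y(\theta+1)$. By \eqref{eq:smooth},
$$|y'-y|\le(e-1)\dot y\le2\dot y\le2\phi(t)/\Lambda\le c_0\phi(t)/(1+|s|+|t|).$$
So Lemma \ref{lem:step} applies with $\Delta=2\dot y$. By \eqref{eq:foc} and the choice of $\lambda$, we have $C_0\Delta\Gamma_y(x,y)\le\varepsilon e^{\lambda\theta}\Psi(x,y)$. Since $\chi\geq0$, the lemma yields
\begin{equation}\label{eq:sub}
\E\{\Gamma(x',y')-\varepsilon e^{\lambda\theta}\Psi(x',y')\}\ge J(\theta).
\end{equation}
Now condition on $(U_1,V_1)$. By independence of the pairs, the conditional means of $g(U)$ and $H(\theta-d(V))$ are $x'$ and $y'$. The induction hypothesis, evaluated at this same $\theta$, gives
$$\E\{g(U)H(T-d(V))\mid U_1,V_1\}\ge\Gamma(x',y')-\varepsilon e^{\lambda\theta}\Psi(x',y')-\varepsilon .$$
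Taking expectations and using \eqref{eq:sub} proves \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We may assume that $B$ is non-empty. Let $S=\Lambda L+\log(1/\varepsilon)$, so that $H(-S)=1-H(S)\le2\varepsilon$. Since $L\le\sqrt{2\log(1/\varepsilon)}$ and $\varepsilon\leq1/6$, there is $C_1$, depending only on $r$, with $T+2S\le C_1\log(1/\varepsilon)$. Take $c=1/C_1$ and $\varepsilon=e^{-cK}$. If this exceeds $1/6$, then \eqref{eq:gauss} is trivial. Otherwise $T+2S\le K$.

Apply Lemma \ref{lem:ind} with $g$ the indicator of $A$, and with $d$ equal to the Hamming distance from $B$ minus $S$. Then $y(0)\ge P(V\in B)-2\varepsilon$, and $H(T-d)\le2\varepsilon$ outside $B^K$. As $\Psi\le1$ and $\Gamma$ is non-decreasing and 1-Lipschitz in $y$,
$$P(U\in A,V\in B^K)+2\varepsilon\ge J(0)-\varepsilon\ge\Gamma\{P(U\in A),P(V\in B)\}-4\varepsilon .$$
This is \eqref{eq:gauss}.
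\end{proof}

\section{Proofs for Section \ref{sec:uq}}\label{app:uq}

We first reduce prediction to a problem on a finite grid. Write $W_i^{(0)}=W_i$ and $\Omega=\prod_i\{0,\ldots,R_i\}$. For $\omega\in\Omega$, let $f[\omega]$ and $\bar f[\omega]$ be the values of $f$ and $\bar f$ at $(W_1^{(\omega_1)},\ldots,W_N^{(\omega_N)})$.

Let $(U_i,V_i)$ be independent uniform ordered pairs of distinct elements of $\{0,\ldots,R_i\}$. Then $U$ and $V$ are uniform on $\Omega$, and $(U,V)$ has the same law as $(V,U)$. If $h(V_i)$ has mean zero, then $\E\{h(V_i)\mid U_i\}=-h(U_i)/R_i$. So \eqref{eq:corr} holds with $r=1/R$.

Write $P_\Omega$ and $\E_\Omega$ for probability and expectation over $(U,V)$, with all the $W_i^{(k)}$ held fixed. Define
$$p(\omega)=P_\Omega(\bar f[V]\ge f[\omega]\mid U=\omega).$$
This is the value that $\pi(X)$ would take if the entries indexed by $\omega$ were the future inputs and the remaining entries were the realisations. By exchangeability within each account, every $p(\omega)$ has the law of $p(0)=\pi(X)$. Thus, for bounded measurable $g$,
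\begin{equation}\label{eq:sym}
\E g(\pi(X))=\E\{\E_\Omega\,g(p(U))\}.
\end{equation}
It is therefore enough to bound the inner expectation for each fixed array. Put $k=\lfloor K/2\rfloor$.

\begin{lemma}\label{lem:tour}
There is a function $\tilde p:\Omega\to[0,1]$ such that
\begin{itemize}
\item[(a)] $\tilde p(\eta)\le p(\omega)$ whenever $\eta$ and $\omega$ differ in at most $k$ coordinates;
\item[(b)] $\E_\Omega\{\tilde p(U)1_S(U)\}\ge\frac12P_\Omega(U\in S,V\in S)$ for every $S\subseteq\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(\omega)$ be the maximum of $f[\cdot]$ over the points within Hamming distance $k$ of $\omega$, and put
$$\tilde p(\omega)=P_\Omega\{F(V)\ge F(\omega)\mid U=\omega\}.$$
At least one of $F(V)\ge F(U)$ and $F(U)\ge F(V)$ always holds. By symmetry,
$$\E_\Omega\{\tilde p(U)1_S(U)\}\ge P_\Omega\{U\in S,V\in S,F(V)\ge F(U)\}\ge\tfrac12P_\Omega(U\in S,V\in S),$$
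which is (b).

For (a), let $\tau$ be the permutation of $\Omega$ that exchanges the symbols $\omega_i$ and $\eta_i$ in each coordinate $i$. It changes at most $k$ coordinates of any point. It also carries the law of $V$ given $U=\omega$ to the law of $V$ given $U=\eta$. We have $F(\eta)\ge f[\omega]$, and $\bar f[v]\ge F(\tau v)$ by \eqref{eq:stress}, since $2k\le K$. So $F(\tau v)\ge F(\eta)$ implies $\bar f[v]\ge f[\omega]$, which proves (a).
\end{proof}

In the next two proofs $\Gamma=\Gamma_{1/R}$. For $r=1/R$ we have $(1+r)/\bar r=\kappa$, so \eqref{eq:der} gives
\begin{equation}\label{eq:diag}
\Gamma(a,a)=2\int_0^a\psi(u)\,\mathrm du .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (ii). Let $A=\{p\le\beta\}$ and suppose that $P_\Omega(U\in A)\ge\alpha$. Put $S=A^k$ and $a=P_\Omega(U\in S)\ge\alpha$. By Lemma \ref{lem:tour}(a), $\tilde p\le\beta$ on $S$. Lemma \ref{lem:tour}(b) and Theorem \ref{thm:gauss} then give
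$$2\beta a\ge P_\Omega(U\in S,V\in A^k)\ge\Gamma(a,\alpha)-6e^{-ck}.$$
The ratio $\{\Gamma(a,\alpha)-6e^{-ck}\}/a$ is non-decreasing in $a$. Hence $2\alpha\beta\ge\Gamma(\alpha,\alpha)-6e^{-ck}$. As $k\ge(K-1)/2$, this contradicts the hypothesis of (ii), for suitable constants there. So $P_\Omega(U\in A)<\alpha$ for every array, and \eqref{eq:sym} proves (ii).

For (i), write $s=\Phi^{-1}(u)$. Differentiating twice gives
$$\psi''(u)=-\kappa(\kappa^2-1)\,s\,e^{-(\kappa^2-1)s^2/2}/\phi(s).$$
Thus $\psi$ is convex on $(0,1/2]$. For $u\in[\alpha/2,\alpha]$ we have $s\le-1/2$ and $e^{-s^2/2}\ge u\ge\alpha/2$. Since $\kappa^2-1\le2$, it follows that $\psi''\ge c\alpha^2$ on that interval. Integrate the difference between $\psi$ and its tangent at $\alpha$ over $(0,2\alpha)$. By \eqref{eq:diag}, this gives
\begin{equation}\label{eq:gap}
\Gamma(2\alpha,2\alpha)-4\alpha\psi(\alpha)\ge c\alpha^5 .
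\end{equation}
When $K\ge C\log(1/\alpha)$ with $C$ large enough, part (ii) therefore applies with $2\alpha$ in place of $\alpha$ and with $\beta=\psi(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
We can write $g(p)=g(1)+\int(\beta-p)_+\,\nu(\mathrm d\beta)$ for a positive measure $\nu$ on $(0,1]$ of mass at most $L_g$. It suffices to treat $g(p)=(\beta-p)_+$, uniformly in $\beta$. By increasing $C$ we may also assume that $K$ is large.

Let $A=\{p<\beta\}$ and $a_j=P_\Omega(U\in A^j)$. Fix an integer $l$ with $1\le l\le k$. Among the multiples $j$ of $l$ in $[l,k]$, there is one with
$$a_j-a_{j-l}\le1/\lfloor k/l\rfloor\le2l/k .$$
By Lemma \ref{lem:tour}(a), $\tilde p\le p$ everywhere and $\tilde p<\beta$ on $A^j$. Apply Lemma \ref{lem:tour}(b), and then Theorem \ref{thm:gauss} with $A^j=(A^{j-l})^l$. This gives
\begin{align*}
\E_\Omega\{\beta-p(U)\}_+&\le\E_\Omega[\{\beta-\tilde p(U)\}1_{A^j}(U)]\\
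&\le\beta a_j-\tfrac12\Gamma(a_j,a_{j-l})+3e^{-cl}\\
&\le\beta a_j-\tfrac12\Gamma(a_j,a_j)+l/k+3e^{-cl}.
\end{align*}
By \eqref{eq:diag}, the first two terms together equal $\int_0^{a_j}(\beta-\psi)$. This is at most $\int_0^1(\beta-\psi)_+=\E\{\beta-\Phi(\kappa G)\}_+$. Now take $l=\lceil c^{-1}\log K\rceil$ and use \eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
To work with finite spaces, draw a pool of $n$ independent copies of each input, and sample the realisations from this pool with replacement. The probability of a repeated index tends to zero as $n\to\infty$. So the law of these realisations converges to the true one in total variation.

Condition on the pool. In this proof let $U_i\in\{1,\ldots,n\}^{R_i}$ list the indices sampled for account $i$, and let $V_i$ be the index chosen in a recombination. Then $\E\{h(V_i)\mid U_i\}$ is an average of $R_i$ independent copies of $h(V_i)$. So \eqref{eq:corr} holds with $r=1/\sqrt R$.

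Let $B$ be the set of index vectors at which $f\ge x_b$, and let $b_n$ be its proportion in $\{1,\ldots,n\}^N$. Two independent uniform index vectors agree in some coordinate with probability at most $N/n$. Hence $\Var(b_n)\le N/n$, and $b_n\to P(X\ge x_b)\ge b$ in probability.

Let $A$ be the set of values of $U$ for which $\pi(x_b)\le\beta$, and let $a$ be its probability given the pool. Since $\bar f\ge x_b$ on $B^K$, Theorem \ref{thm:gauss} gives, conditionally on the pool,
$$\beta a\ge P(U\in A,V\in B^K)\ge\Gamma_r(a,b_n)-6e^{-cK}.$$
If $a\ge\gamma$, then $\beta\gamma\ge\Gamma_r(\gamma,b_n)-6e^{-cK}$, as in the proof of Theorem \ref{thm:main}. By hypothesis, the probability of this tends to zero. Therefore $P\{\pi(x_b)\le\beta\}=\lim_n\E a\le\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:add}]
Under $P^*$, $f(W^*)$ is a sum of independent terms with total mean $\hat\mu$ and total variance $v=(1-1/R)\sum_i\hat\sigma_i^2$. Each summand of $v$ is at most $\delta^2$, so $\Var(v)\le\delta^2\sigma^2$. Hence $v/\sigma^2\to1-1/R$ in probability. The Berry--Esseen theorem gives
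$$\sup_x\Big|\pi(x)-\Phi\Big(\frac{\hat\mu+K\delta-x}{\sqrt v}\Big)\Big|=O(\delta/\sqrt v)=o_P(1).$$
Thus $\hat Q(\psi(\alpha))=\hat\mu+\kappa z_{1-\alpha}\sqrt v+o_P(\sigma)$, which is \eqref{eq:add}. By Lindeberg's theorem, $(X-\hat\mu)/\sigma$ converges in distribution to a centred normal variable with variance $1+1/R$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
For (i), take $N=K+1$ Bernoulli inputs with mean $1/(R+1)$. The event that all realisations equal 0 and all future inputs equal 1 has probability
$$\{R^R/(R+1)^{R+1}\}^{K+1}\ge\{e(R+1)\}^{-(K+1)}.$$
On this event $X=K+1$ and $\hat Q(\beta)=K$.

For (ii), take Bernoulli inputs with mean $1/2$. By the central limit theorem,
$$P\{X>f(W^{(1)})+\sqrt N/4\}\to\Phi(-\sqrt2/4)>1/3 .$$
So for large $N$, $P\{Q>f(W^{(1)})+\sqrt N/4\}\ge1/3-1/4=1/12$. The same bound must hold conditionally on $W^{(1)}=w$ for some $w\in\{0,1\}^N$. The model in which $W=w$ with certainty has the stated properties.
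\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

If $Z$ lies in an interval of length $\ell$ and $\theta>0$, then
\begin{equation}\label{eq:cum}
\frac\theta2e^{-\theta\ell}\Var(Z)\le\frac1\theta\log\E e^{\theta(Z-\E Z)}\le\frac\theta2e^{\theta\ell}\Var(Z).
\end{equation}
Indeed, the second derivative of the cumulant generating function at $u\in[0,\theta]$ is the variance under a tilted law. The density of that law lies between $e^{-\theta\ell}$ and $e^{\theta\ell}$, so the variance changes by at most these factors.

For a positive function $h$ on a finite set and $p\ne0$, let $\|h\|_p$ be the $p$th power mean under the uniform distribution.

\begin{lemma}\label{lem:one}
Let $R\ge2$, $0\le\ell\le1/50$, $a=(R+1)/R$ and $q=e^{20\ell}(R+1)/(R-1)$. Let $h_0,\ldots,h_R$ be positive with $\max h/\min h\le e^\ell$, and put
$$(\mathcal Lh)_j=\Big(\frac1R\sum_{k\ne j}h_k^q\Big)^{1/q}.$$
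Then $\|\mathcal Lh\|_{-(R+1)}\ge\|h\|_a$.
\end{lemma}

\begin{proof}
By scaling, assume that $x_j=\log h_j$ has mean zero, and let $v$ be its variance. After deleting $x_j$, the remaining values have mean $-x_j/R$ and variance $av-ax_j^2/R$. Put $\theta=qe^{-q\ell}/2$. By \eqref{eq:cum},
$$\log(\mathcal Lh)_j\ge y_j:=\theta av-(x_j+\theta ax_j^2)/R .$$
The $y_j$ have mean $\theta av(R-1)/R$. Since $|x_j|\le\ell$, they satisfy $|y_j-y_k|\le\gamma|x_j-x_k|/R$, where $\gamma=1+2\theta a\ell$. Their range is thus at most $\gamma\ell/R$, and their variance is at most $\gamma^2v/R^2$. Applying \eqref{eq:cum} to $-y$, with parameter $R+1=aR$, gives
$$\log\|\mathcal Lh\|_{-(R+1)}\ge\frac{av}{2R}\big\{2\theta(R-1)-\gamma^2e^{a\gamma\ell}\big\}.$$
Now $q\le3e^{0.4}<4.5$ and $a\le1.5$. Hence $2\theta(R-1)\ge(R+1)e^{15.5\ell}$. Also $\gamma\le1+6.75\ell\le1.135$, so $\gamma^2e^{a\gamma\ell}\le e^{15.5\ell}$. The right side is therefore at least $(av/2)e^{15.5\ell}$. By \eqref{eq:cum} again, this is at least $\log\|h\|_a$.
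\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Use the grid $\Omega$ of Appendix \ref{app:uq}, and put $h(\omega)=e^{\lambda f[\omega]}$ and $\ell=\lambda\delta$. Let $\mathcal L_i$ be the operator of Lemma \ref{lem:one}, with $R=R_i$, acting on coordinate $i$. Let $\mathcal A_i$ and $\mathcal B_i$ take power means over coordinate $i$, with exponents $(R_i+1)/R_i$ and $-(R_i+1)$ respectively. All these operators are monotone.

Put $\tilde h=\mathcal L_1\cdots\mathcal L_Nh$. By \eqref{eq:elim}, $h(0)/\tilde h(0)=e^{\lambda(X-f_0)}$. As in \eqref{eq:sym}, it suffices to show that $\E_\Omega(h/\tilde h)\le1$ for every array. The exponents $(R_i+1)/R_i$ and $R_i+1$ are conjugate. Applying H\"older's inequality in coordinates $N,\ldots,1$ in turn gives
$$\E_\Omega(h/\tilde h)\le\frac{\mathcal A_1\cdots\mathcal A_Nh}{\mathcal B_1\cdots\mathcal B_N\mathcal L_1\cdots\mathcal L_Nh}.$$
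We show by induction on $N$ that the denominator is at least the numerator.

Power means with negative exponent are concave on positive functions. Applied to the $q_i$th power of a positive function $u$, this gives $\mathcal B_N\mathcal L_iu\ge\mathcal L_i\mathcal B_Nu$ for $i<N$. By (B) and Lemma \ref{lem:one}, $\mathcal B_N\mathcal L_Nh\ge\mathcal A_Nh$. The denominator is therefore at least
$$\mathcal B_1\cdots\mathcal B_{N-1}\mathcal L_1\cdots\mathcal L_{N-1}(\mathcal A_Nh).$$
Changing one coordinate still changes $\mathcal A_Nh$ by a factor of at most $e^\ell$, so the induction hypothesis applies to it. This proves that $\E e^{\lambda(X-f_0)}\le1$. The prediction limit follows from Markov's inequality.
\end{proof}

\end{document}
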